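\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[a4paper,margin=27mm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{problem}{Problem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bs}{\bm{\sigma}}
\newcommand{\Cay}{\operatorname{Cay}}

\title{A Polynomial-Time Algorithm for Gaussian Inverse Singular Value Problems with $(1+\varepsilon)n$ Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study the real inverse singular value problem for a family $A_0+\sum_{i=1}^pc_iA_i$ of $m\times n$ matrices, $m\ge n$, when no initial guess is available. The $A_i$ are independent Gaussian matrices. The prescribed singular values are those of a hidden member of the family with $\|\bm c\|\ge1$, or of an independent Gaussian matrix of the same scale. The numbers $m$, $p$ and $\|\bm c\|$ are at most polynomial in $n$. For any fixed $\varepsilon,\eta>0$, we give a randomized polynomial-time algorithm, in exact arithmetic, with the following guarantee. If $p\ge(1+\varepsilon)n$ and $n$ is large, then with probability at least $1-\eta$ it finds a point from which Newton's method converges quadratically to an exact solution. The degree of the polynomial depends on $\varepsilon$ and $\eta$. An independent target is almost surely unattainable when $p<n$, so for such targets the number of parameters is asymptotically optimal. The case $p=n$ is left open.
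\end{abstract}

\section{Introduction}
An inverse singular value problem (ISVP) asks for a matrix with prescribed singular values in a given family. Such problems occur in circuit theory, tomography and the design of structured matrices; see \cite{CG,FSLL} and the works cited there. Let $m\ge n$ and $A_0,\dots,A_p\in\R^{m\times n}$, and define
\[
A(\bm c):=A_0+\sum_{i=1}^pc_iA_i,\qquad \bm c\in\R^p .
\]
We write $\bs(X)=(\sigma_1(X),\dots,\sigma_n(X))^T$ for the singular values of $X$ in decreasing order.

\begin{problem}[\textbf{ISVP}]
Given $\bs^*\in\R^n$ with $\sigma_1^*\ge\dots\ge\sigma_n^*\ge0$, find $\bm c\in\R^p$ such that
\begin{equation}\label{isvp}
\bs(A(\bm c))=\bs^* .
\end{equation}
\end{problem}

Chu \cite{Chu} introduced the square case $p=n$ and gave a Newton-type method for it. Later methods lower the cost of an iteration or raise its order. Among them are the Ulm-like method of Vong, Bai and Jin \cite{VBJ} and the cubically convergent Cayley-free two-step algorithm of Fan, Shen, Luo and Lou \cite{FSLL}. These methods are local, and their tests reflect this. In \cite{FSLL} the matrices $A_i$ and a vector $\bm c^*$ are drawn at random, the target is $\bs(A(\bm c^*))$, and the iteration starts from a perturbation of $\bm c^*$ of relative size $10^{-3}$ to $10^{-5}$. Globalized methods were proposed by Ma and Bai \cite{MB} and recently by Yu, Wang, Shen and Li \cite{YWSL}. Their convergence to a solution is proved under a nonsingularity assumption at an accumulation point, with no bound on the time needed to get near it.

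One would therefore like to know whether a starting point can be computed from the data alone, and how many parameters this takes. For random equations, a dimension count does not answer the question. Montanari and Subag \cite{MS24} solve $d-O(\sqrt{d\log d})$ random homogeneous polynomial equations in $d$ real unknowns in polynomial time. They also exhibit Gaussian systems which have solutions that no Lipschitz algorithm can even approximate \cite{MS26}. The closest results on random subspaces are those of Montanari and Zhou \cite{MZ} and Huang, Sellke and Sun \cite{HSS}. They describe, through a stochastic control problem, which empirical distributions of the \emph{entries} of a vector in a Gaussian subspace can be approximated efficiently. In \eqref{isvp} the constraint is spectral and has to be met exactly, and $p$ may be a vanishing fraction of $mn$.

Our aim is to show that $(1+\varepsilon)n$ parameters suffice. Call a matrix \emph{Gaussian} if its entries are independent standard normal variables. Fix $\varepsilon,\eta\in(0,1)$ and $\nu\ge2$, and assume that
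\begin{equation}\label{model}
n\le m\le n^\nu,\qquad(1+\varepsilon)n\le p\le n^\nu,\qquad A_0,\dots,A_p\ \text{are independent and Gaussian}.
\end{equation}
We treat two kinds of target.
\begin{itemize}
\item[(P)] \emph{Planted:} $\bs^*=\bs(A(\bm c^*))$ for an unknown fixed $\bm c^*$ with $1\le\|\bm c^*\|\le n^\nu$. We put $s_*:=(1+\|\bm c^*\|^2)^{1/2}$.
\item[(I)] \emph{Independent:} $\bs^*=s_*\bs(Y^*)$, where $Y^*$ is Gaussian and independent of the $A_i$, and $s_*\in[\sqrt2,n^\nu]$ is unknown.
\end{itemize}
In both cases, for large $n$ and with probability at least $1-\eta$, our algorithm produces in polynomial time a square subproblem of \eqref{isvp} and a point from which Newton's method converges quadratically (Theorem~\ref{main}). In case (I) there is almost surely no solution when $p<n$. Thus, for these targets, existence and efficient solvability have the same threshold $p/n=1$. The degree of the polynomial depends on $\varepsilon$ and $\eta$, and we do not settle the case $p=n$.

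The algorithm alternates between the affine family and the manifold of matrices with the prescribed singular values, as lift-and-projection methods do \cite{CC}. It builds $\bm c$ from orthogonal increments, an idea of Subag \cite{Sub} and Montanari \cite{Mon}, and we analyze it by Gaussian conditioning \cite{Bol}. The main difficulty arises when the errors are comparable with the spacing of the singular values, so that neither linearization nor rigidity of the spectrum helps. Our tool for this regime is Lemma~\ref{search}. It combines a weighted energy inequality with Brouwer's theorem to show that suitable step sizes exist, and it needs no description of the limiting dynamics.

Section~\ref{sec2} presents the algorithm, Section~\ref{sec3} contains its analysis, and Section~\ref{sec4} discusses the scope of the result.

\section{The Proposed Algorithm}\label{sec2}
We first fix notation. Let $N:=mn$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean or Frobenius inner product and norm, and $\|\cdot\|_{\rm op}$ for the operator norm. The orthogonal projection onto a subspace $E$ is $P_E$. If $X$ has singular vectors $\bm u_i,\bm v_i$, we put
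\[
W_i(X):=\bm u_i\bm v_i^T,\qquad\mathcal N(X):=\operatorname{span}\{W_1(X),\dots,W_n(X)\}.
\]
An \emph{auxiliary} matrix is an independent Gaussian $m\times n$ matrix drawn by the algorithm. We work in exact real arithmetic, with elementary functions, Gaussian sampling and the singular value decomposition as primitives. The last is used $O(\log n)$ times. If an operation is undefined, the algorithm reports failure. The positive constants $K,\zeta_0,\delta,\Lambda$ and the integers $T,\omega$ are chosen in Section~\ref{sec3} and depend only on $\varepsilon$ and $\eta$.

\medskip\noindent\textbf{Normalization.}
Let $p':=\lfloor(1+\varepsilon/2)n\rfloor$ and draw $Q\in\R^{p\times p'}$ uniformly among the matrices with orthonormal columns. Put $\widetilde A_0:=A_0$ and $\widetilde A_j:=\sum_iQ_{ij}A_i$ for $1\le j\le p'$. These matrices are independent and Gaussian. Define $s>0$ by taking $\sqrt N\log s$ to be the integer nearest to $\sqrt N\log(\|\bs^*\|/\sqrt N)$, and set
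\[
\bm y:=\bs^*/s,\qquad\mathcal M:=\{Y:\bs(Y)=\bm y\},\qquad\Pi(X):=\sum_iy_iW_i(X)\in\mathcal M .
\]
Note that $\|X-\Pi(X)\|=\|\bs(X)-\bm y\|$. If $X=\sum_{j\ge0}x_j\widetilde A_j$ lies in $\mathcal M$ and $x_0=1/s$, then $sQ(x_1,\dots,x_{p'})^T$ solves \eqref{isvp}. Below, $X$ always denotes a linear combination of the $\widetilde A_j$, stored with its coefficients.

Let $b:=(1+\varepsilon/4)^{-1}$ and $q:=\lceil n/b\rceil$. A \emph{block} is a set of $k$ of the $\widetilde A_j$, viewed as a linear map $\mathcal B:\R^k\to\R^{m\times n}$. The \emph{main block} is $\widetilde A_2,\dots,\widetilde A_{q+1}$. The matrices after it form the \emph{reserve}. A \emph{new} block or matrix is taken from the unused part of the reserve.

\medskip\noindent\textbf{Probes.}
Each block carries a subspace $E\subset\R^{m\times n}$, initially $\{0\}$. To \emph{probe} it with a matrix $e\perp E$ of norm one, let $\bm g$ be the component of $\mathcal B^*e$ orthogonal to the vectors $\bm g$ of its earlier probes. Replace $E$ by $E+\R e$, draw an auxiliary $\Gamma$, and return
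\begin{equation}\label{probe}
\chi:=\|\bm g\|,\qquad B:=\mathcal B\bm g/\chi,\qquad G:=B-\chi e+P_E\Gamma .
\end{equation}
This resembles a step of Golub--Kahan bidiagonalization. We shall see that $B$ is essentially $\sqrt k\,e$ plus fresh Gaussian noise $G$.

\medskip\noindent\textbf{Correction steps.}
The input is a matrix $X$, a point $Y\in\mathcal M$, an angle $\varphi$ and a splitting $Y-X=R_1+R_2$. Probe the main block with $R_1/\|R_1\|$ and a new block with $R_2/\|R_2\|$, obtaining $(\chi_l,B_l,G_l)$ for $l=1,2$. Put $a_l:=\cos\varphi\,\|R_l\|/\chi_l$. If $R_l=0$, that probe is omitted and $a_l:=0$. Take a new matrix $F$, put $a_4:=(\sin^2\varphi-a_1^2-a_2^2-a_3^2)^{1/2}$, and update
\begin{equation}\label{step}
\begin{aligned}
X&\leftarrow\cos\varphi\,X+a_1B_1+a_2B_2+a_3A^\perp+a_4F,\\
Z&\leftarrow\cos\varphi\,Y+a_1G_1+a_2G_2+a_3A^\perp+a_4F .
\end{aligned}
\end{equation}
The matrix $A^\perp$ is defined in Algorithm~\ref{alg}, and $a_3=0$ in all steps but one. If the radicand is negative, the step \emph{fails}, and we carry it out with $a_1=a_2=a_3=0$.

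The main block cancels a residual of norm $r$ at the price of noise of angle $\varphi\approx r/\sqrt q$. This noise moves the singular values by at most about $\sqrt n\,\varphi\approx\sqrt b\,r$, which is a gain. The gain cannot simply be repeated, because a direction can be probed only once. For $\varphi\gg n^{-1/2}$ the singular values move much less than $\sqrt n\,\varphi$, and small new blocks suffice. For $\varphi\ll n^{-1/2}$ successive residuals are nearly orthogonal. In between, we make each probe supply in advance all that will later be needed in its direction. The next two constructions serve this purpose.

\medskip\noindent\textbf{Transport.}
Let $0\le\theta'<\theta\le\pi/2$. Given $(Z,Y)$, put
\[
H:=(Z-\cos\theta\,Y)/\sin\theta,\qquad Z(t):=\cos t\,Y+\sin t\,H .
\]
We move along this curve toward $Y$, while rotating so as to cancel nearly all of the velocity outside $\mathcal N(Z(t))$. Let $h:=(\theta-\theta')N^{-12}$ and $\theta^{(k)}:=\theta-kh$ for $0\le k<N^{12}$. On pairs of skew-symmetric matrices of orders $m$ and $n$, define $L_k(\Xi,\Theta):=\Xi Z(\theta^{(k)})-Z(\theta^{(k)})\Theta$, and set
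\[
(\Xi_k,\Theta_k):=L_k^*(L_kL_k^*+N^{-8}I)^{-1}Z'(\theta^{(k)}).
\]
With $\Cay(\Xi):=(I-\Xi/2)^{-1}(I+\Xi/2)$, form the orthogonal matrices
\[
U:=\Cay(h\Xi_0)\Cay(h\Xi_1)\cdots,\qquad V:=\Cay(h\Theta_0)\Cay(h\Theta_1)\cdots .
\]
The \emph{transport of $(Z,Y)$ from $\theta$ to $\theta'$} is $(UZ(\theta')V^T,\,UYV^T)$.

\medskip\noindent\textbf{Runs.}
Let $(X_0,Z_0,Y_0)$ and an angle $\theta_0$ be given. For $\bm\alpha=(\alpha_0,\dots,\alpha_{T-1})\in[-\Lambda,\Lambda]^T$ and $0\le k\le T$, let $\rho_k:=\sum_{j=k}^{T-1}\alpha_j^2$. Define
\begin{equation}\label{weights}
\begin{gathered}
d_0:=n\theta_0^2-(1-b)\rho_0,\qquad d_k:=b\rho_{k-1}-\rho_k\quad(1\le k\le T),\\
\pi_k:=\frac{(T+1)^{-d_k/\delta^2}}{\sum_{l=0}^T(T+1)^{-d_l/\delta^2}},\qquad w_k:=\pi_0+\dots+\pi_k .
\end{gathered}
\end{equation}
Put $t_j:=w_j/w_{j+1}$ for $j<T$, and $t_T:=0$. The \emph{run} with parameter $\bm\alpha$ performs the following for $j=0,\dots,T$.
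\begin{enumerate}
\item[(a)] Transport $(Z_j,Y_j)$ from $\theta_j$ to $t_j\theta_j$, and write the result as $(Z_j+S_j,\,Y_{j+1})$.
\item[(b)] Put $\widetilde S_j:=S_j+\Gamma_j/N$ with $\Gamma_j$ auxiliary. Let $e_j$ be the normalized component of $\widetilde S_j$ orthogonal to $e_0,\dots,e_{j-1}$.
\item[(c)] If $j<T$, probe the main block with $e_j$, obtaining $(\chi_j,B_j,G_j)$. With $\varphi_j:=\arcsin(\alpha_j/\sqrt q)$, set $\theta_{j+1}:=\arccos(\cos\varphi_j\cos(t_j\theta_j))$ and
\[
X_{j+1}:=\cos\varphi_j\,X_j+\sin\varphi_j\,B_j,\qquad Z_{j+1}:=\cos\varphi_j\,(Z_j+S_j)+\sin\varphi_j\,G_j .
\]
\end{enumerate}

Finally, define the deterministic sequences
\[
\xi_0:=\tfrac\pi2\sqrt n,\qquad\xi_{j+1}:=\xi_j^{3/4},\qquad\zeta_j:=\zeta_0b^{j/4},\qquad\kappa_j:=\zeta_j^{1/20}+n^{-1/4}.
\]

\begin{algo}[Computation of a starting point for the ISVP]\label{alg}\leavevmode
\begin{enumerate}
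\item Normalize the problem. Let $\gamma$ be the product of $\cos\varphi$ over all angles used in Steps 2 and 4, and let $\tau:=1/(s\gamma)$. Put
\[
X:=Z:=\tau\widetilde A_0+\sqrt{1-\tau^2}\,\widetilde A_1,\qquad A^\perp:=\sqrt{1-\tau^2}\,\widetilde A_0-\tau\widetilde A_1 .
\]
\item For $j=0,1,\dots$, while $\xi_j>K$, put $Y:=\Pi(Z)$ and make a correction step with $\varphi=\xi_{j+1}/\sqrt n$, $R_1=0$ and a new block of size $\lceil4n\xi_j^{-1/4}\rceil$. Let $\theta_0$ be the last angle used.
\item Carry out the run for every $\bm\alpha$ in the grid $[-\Lambda,\Lambda]^T\cap\Lambda N^{-\omega}\mathbb Z^T$. Each run starts from the current $(X,Z,Y)$ and from the unprobed main block, and all runs use the same auxiliary matrices. Keep a run that minimizes $\|Y_{T+1}-X_T\|$, together with its state of the main block. Put $X:=X_T$ and $Y:=Y_{T+1}$.
\item For $j=0,1,\dots$, while $\zeta_j>N^{-20}$, make a correction step with $\varphi=\zeta_{j+1}/\sqrt n$, $R_2=P_E(Y-X)$ and a new block of size $\lceil n\kappa_j\rceil$, and then put $Y:=\Pi(Z)$. Here $E$ is the subspace of the main block. For $j=0$, choose $a_3$ so that the coefficient of $\widetilde A_0$ in $X$ will be $1/s$ at the end of the loop.
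\item Write $X=\sum_jx_j\widetilde A_j$, and form $J\in\R^{n\times p'}$ with $J_{ij}:=\langle W_i(Y),\widetilde A_j\rangle$. Return
\[
\bm c^0:=sQ(x_1,\dots,x_{p'})^T\in\R^p,\qquad D:=sQJ^T(JJ^T)^{-1}\in\R^{p\times n}.
\]
\end{enumerate}
\end{algo}

The output defines the square ISVP
\begin{equation}\label{square}
\bs\bigl(A(\bm c^0+D\bm z)\bigr)=\bs^*,\qquad\bm z\in\R^n,
\end{equation}
together with the starting point $\bm z^0=0$.

\section{Convergence Analysis}\label{sec3}
In this section $n$ is large and $C$ denotes absolute constants. The symbols $O(\cdot)$ and $o(\cdot)$ may depend on the fixed constants, but are uniform in $m,p,s$ and $\bm\alpha$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(N^{-k})$ for every $k$. Polynomially many such events hold simultaneously w.o.p. A function of one or more matrices is \emph{invariant} if it is unchanged when the same map $X\mapsto UXV^T$, with $U$ and $V$ orthogonal, is applied to all its arguments.

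\begin{definition}
A random pair $(Z,Y)$ is a \emph{$\theta$-pair} if every invariant function of it has the same law as for $(\cos\theta\,Y'+\sin\theta\,H',\,Y')$, where $Y'$ and $H'$ are independent and Gaussian.
\end{definition}

Rotating both matrices by the same $U,V$ preserves this property, however $U$ and $V$ are chosen. Hence transport from $\theta$ to $\theta'$ turns a $\theta$-pair into a $\theta'$-pair. If $G$ is Gaussian and independent of a $\theta$-pair $(Z,Y)$, then $(\cos\varphi\,Z+\sin\varphi\,G,\,Y)$ is a $\theta^+$-pair with $\cos\theta^+=\cos\varphi\cos\theta$. Indeed, averaging an invariant function of the new pair over $G$ gives an invariant function of $(Z,Y)$. We also use the rotation device of Maurey and Pisier \cite{Pis}: if $Y$ and $H$ are independent and Gaussian, then so are $Z(t)=\cos t\,Y+\sin t\,H$ and $Z'(t)$, for each $t$.

The first lemma collects known facts. Part (i) follows by differentiating the invariance relation. Part (ii) combines Mirsky's inequality with \cite{ACP}. For (iii) and (iv) see \cite{DS,Mui,SST}.

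\begin{lemma}\label{known}
\begin{enumerate}
\item[\rm(i)] Let $X$ have distinct positive singular values, and let $f$ be invariant and smooth near $X$. Then $\nabla f(X)=\sum_jg_jW_j(X)$ for some numbers $g_j$. The Hessian has the eigenvectors $\bm u_j\bm v_k^T\pm\bm u_k\bm v_j^T$ $(j<k\le n)$ with eigenvalues $(g_j\mp g_k)/(\sigma_j\mp\sigma_k)$, and $\bm u_k\bm v_j^T$ $(j\le n<k)$ with eigenvalues $g_j/\sigma_j$. Moreover $\nabla\sigma_i=W_i$ and $\nabla^2\sigma_i$ vanishes on $\mathcal N(X)$, so that
\begin{equation}\label{hess}
\|\nabla^2\sigma_i\|^2=\sum_{j\ne i}\bigl[(\sigma_i-\sigma_j)^{-2}+(\sigma_i+\sigma_j)^{-2}\bigr]+(m-n)\sigma_i^{-2}.
\end{equation}
\item[\rm(ii)] The map $\bs$ is $1$-Lipschitz. So is $X\mapsto f[X]:=\sum_if(\sigma_i(X))W_i(X)$, whenever $f:[0,\infty)\to\R$ is $1$-Lipschitz and $f(0)=0$.
\item[\rm(iii)] If $G$ is Gaussian and $f$ is $1$-Lipschitz, then $\E e^{t(f(G)-\E f(G))}\le e^{t^2/2}$ for all real $t$.
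\item[\rm(iv)] The singular values of a Gaussian $m\times n$ matrix have density proportional to $e^{-\|\bs\|^2/2}\prod_{i<j}(\sigma_i^2-\sigma_j^2)\prod_i\sigma_i^{m-n}$. They satisfy
\[
\sqrt m-\sqrt n\le\E\sigma_n\le\E\sigma_1\le\sqrt m+\sqrt n,\qquad\PP(\sigma_n\le t)\le Ct\sqrt n,
\]
and $\E\sum_i\sigma_i^{-2}=n/(m-n-1)$ if $m\ge n+2$.
\end{enumerate}
\end{lemma}

The next four lemmas concern Gaussian matrices and do not involve the basis. Let $\mathcal R(\bs)$ be the list of the $N-n$ numbers $\sigma_i\pm\sigma_j$ $(i<j)$ and $\sigma_i$, each $\sigma_i$ being repeated $m-n$ times. Their product is the polynomial factor of the density in Lemma~\ref{known}(iv).

\begin{lemma}\label{gaps}
Let $\bs$ be the singular values of a Gaussian matrix.
\begin{enumerate}
\item[\rm(i)] For $i<n$ and $a>0$, we have $\PP(\sigma_i-\sigma_{i+1}\le a)\le C(a\sqrt n)^{1/2}$.
\item[\rm(ii)] If $k(\bs)$ is the number of members of $\mathcal R(\bs)$ not exceeding $N^{-3}$, then $\E N^{k(\bs)}\le C$.
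\end{enumerate}
\end{lemma}
\begin{proof}
(i) We use the interlacing argument of \cite{NTV}. Write the matrix as $[G',\bm z]$, where $\bm z$ is the last column. Let $(\sigma',\bm u',\bm v')$ be the $i$th singular triple of $G'$, so that $\sigma_i\ge\sigma'\ge\sigma_{i+1}$. Write $\bm v_{i+1}=(\bm w^T,x)^T$. Then $G'^TG'\bm w+xG'^T\bm z=\sigma_{i+1}^2\bm w$. Taking the inner product with $\bm v'$ gives
\[
|x|\,|\langle\bm u',\bm z\rangle|\le(\sigma'^2-\sigma_{i+1}^2)/\sigma'\le2(\sigma_i-\sigma_{i+1}).
\]
Here $\langle\bm u',\bm z\rangle$ is standard normal, and $x$ is a coordinate of a uniform unit vector in $\R^n$. Each of $|\langle\bm u',\bm z\rangle|$ and $\sqrt n|x|$ is at most $(2a\sqrt n)^{1/2}$ with probability at most $C(a\sqrt n)^{1/2}$. This proves (i).

(ii) Let $\bm a:=N^{-2}(n,n-1,\dots,1)^T$. Adding $\bm a$ to $\bs$ preserves the ordering and increases each member of $\mathcal R(\bs)$ by at least $N^{-2}$. Also $-\|\bs\|^2/2\le-\|\bs+\bm a\|^2/2+\langle\bm a,\bs+\bm a\rangle$. The substitution $\bs\mapsto\bs+\bm a$ in the density therefore gives
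\[
\E\prod_{r\in\mathcal R(\bs)}(1+N^{-2}/r)\le\E e^{\langle\bm a,\bs\rangle}\le e^{\|\bm a\|\sqrt N+\|\bm a\|^2/2}\le C .
\]
The product is at least $N^{k(\bs)}$.
\end{proof}

\begin{lemma}\label{transport}
Let $(Z,Y)$ be a $\theta$-pair, and let $(Z+S,Y^+)$ be its transport from $\theta$ to $\theta'$. Then w.o.p. $\|Y\|+\|H\|\le N$ and $\|S\|\le(\theta-\theta')(\sqrt n+2n^{1/8})$.
\end{lemma}
\begin{proof}
The first bound is immediate, and it gives $\|(\Xi_k,\Theta_k)\|\le N^5$. Put $\mathcal Q_k:=(I+N^8L_kL_k^*)^{-1}$. By Taylor expansion,
\[
\Cay(h\Xi_k)Z(\theta^{(k)}-h)\Cay(h\Theta_k)^T-Z(\theta^{(k)})=-h\,\mathcal Q_kZ'(\theta^{(k)})+O(h^2N^{11}).
\]
Telescoping yields $\|S\|\le(\theta-\theta')(\bar v+O(1/N))$, where $\bar v$ is the average of the numbers $v_k:=\|\mathcal Q_kZ'(\theta^{(k)})\|$. These are invariant functions of $(Z,Y)$, so we may take $Y$ and $H$ independent and Gaussian.

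Use the singular bases of $Z(\theta^{(k)})$, and let $\bs$ be its singular values. For $i<j\le n$, the map $L_k$ sends the two unit generators of rotations of the $(i,j)$ plane to the entries $(i,j)$ and $(j,i)$ through the matrix
$2^{-1/2}\bigl(\begin{smallmatrix}\sigma_j&-\sigma_i\\-\sigma_i&\sigma_j\end{smallmatrix}\bigr)$.
For $i\le n<j$, it sends one generator to the entry $(j,i)$ with the factor $\sigma_i/\sqrt2$. Thus $L_kL_k^*$ has $n$ zero eigenvalues and the eigenvalues $r^2/2$, $r\in\mathcal R(\bs)$. It follows that $\|\mathcal Q_k\|_{\rm op}\le1$ and $\|\mathcal Q_k\|^2\le n+k(\bs)+1$.

Since $Z'(\theta^{(k)})$ is independent of $\mathcal Q_k$, Lemmas~\ref{known}(iii) and~\ref{gaps}(ii) give $\E e^{v_k-\sqrt n}\le\E e^{k(\bs)+3/2}\le C$. By convexity, $\E e^{\bar v-\sqrt n}\le C$. Hence $\bar v\le\sqrt n+n^{1/8}$ w.o.p.
\end{proof}

The following lemma handles large angles. The quadratic form with weights $(\sigma_j-\sigma_k)^{-2}$ in its proof is familiar from the study of log-gases \cite{EY}.

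\begin{lemma}\label{large}
If $(Z,Y)$ is a $\theta$-pair with $0<\theta\le\pi/2$, then $\E\|\bs(Z)-\bs(Y)\|^2\le C\sqrt n\,\theta$.
\end{lemma}
\begin{proof}
Let $\sigma_i=\sum_d\sigma_i^{(d)}$ be the Hermite expansion of $\sigma_i$ as a function of a Gaussian matrix, and put $\psi_d:=\sum_i\E(\sigma_i^{(d)})^2$. Mehler's formula gives
\begin{equation}\label{mehler}
\E\|\bs(Z)-\bs(Y)\|^2=2\sum_d\psi_d(1-\cos^d\theta)\le\sum_d\psi_d\min\{2,d\theta^2\}.
\end{equation}
We claim that $\Psi(u):=\sum_{d\le u}d\psi_d\le12\sqrt{nu}$ for $u\ge1$. The polynomials $f_i:=\sum_{d\le u}\sigma_i^{(d)}$ are invariant, so $\nabla f_i=\sum_jg_{ij}W_j$. Since $g_{ii}=\langle\nabla f_i,\nabla\sigma_i\rangle$, orthogonality of the Hermite components gives
\[
\E\sum_ig_{ii}=\E\sum_i\|\nabla f_i\|^2=\Psi(u),\qquad\E\sum_i\|\nabla^2f_i\|^2=\sum_{d\le u}d(d-1)\psi_d\le u\Psi(u).
\]
Split $[\sigma_n,\sigma_1]$ into at most $1+(\sigma_1-\sigma_n)\sqrt u$ intervals of length at most $u^{-1/2}$. Let $I_i$ be the set of those $j$ for which $\sigma_j$ lies in the same interval as $\sigma_i$. Comparing $g_{ii}$ with the mean of $(g_{ij})_{j\in I_i}$ and using Lemma~\ref{known}(i), we get
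\[
g_{ii}^2\le\frac2{|I_i|}\Bigl(\sum_{j\in I_i}g_{ij}^2+\sum_{j,k\in I_i,\ j<k}(g_{ij}-g_{ik})^2\Bigr)\le\frac2{|I_i|}\Bigl(\|\nabla f_i\|^2+\frac{\|\nabla^2f_i\|^2}u\Bigr).
\]
The sum $\sum_i1/|I_i|$ counts the occupied intervals, so its mean is at most $1+2\sqrt{nu}$. The Cauchy--Schwarz inequality now gives $\Psi(u)^2\le2(1+2\sqrt{nu})\cdot2\Psi(u)$, which proves the claim. With $u=4/\theta^2$, the right side of \eqref{mehler} is at most
\[
\theta^2\Psi(u)+2\sum_{k\ge0}\frac{\Psi(2^{k+1}u)}{2^ku}\le C\sqrt n\,\theta.\qedhere
\]
\end{proof}

For small angles, the residual is close to the normal component of the noise. We bound the error by a Lipschitz function of the noise, so that the bound concentrates.

\begin{lemma}\label{small}
Let $0<\zeta\le1$, $\varphi:=\zeta/\sqrt n$ and $Z:=\cos\varphi\,Y+\sin\varphi\,G$. Let $\Pi$ be defined with $\bm y=\bs(Y)$. There is an invariant function $\Phi_\zeta(Y,G)$, which is $4\varphi$-Lipschitz in $G$, such that
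\[
\|Z-\Pi(Z)-\sin\varphi\,P_{\mathcal N(Y)}G\|\le\Phi_\zeta(Y,G),
\]
and $\E\Phi_\zeta^2\le C\zeta^2(\zeta^{1/5}+1/n)$ when $Y$ and $G$ are independent and Gaussian.
\end{lemma}
\begin{proof}
Put $a:=\zeta^{4/5}/\sqrt n$. Call $i$ \emph{$a$-isolated} in $\bm y$ if $i<n$ and $|y_i-y_j|\ge a$ for all $j\ne i$. For each such $i$, let $f(x):=x-y_i$ when $|x-y_i|\le a/4$, and let $f$ return linearly to $0$ at $y_i\pm a/2$. Put $f:=0$ elsewhere. Then $f$ is $1$-Lipschitz, and it vanishes at $0$ and at every $y_j$. Define
\[
\Phi_\zeta:=\|\bs(Z)-\bm y-f(\bs(Z))\|+\|f[Z]-\sin\varphi\,P_{\mathcal N(Y)}G\|,
\]
where $f$ acts entrywise on vectors. The first term equals $\|Z-\Pi(Z)-f[Z]\|$. This gives the stated inequality, and Lemma~\ref{known}(ii) gives the Lipschitz bound.

To estimate the mean, let $Z(t):=\cos t\,Y+\sin t\,G$, and let $\ell_i$ be the total variation of $\sigma_i(Z(t))$ on $[0,\varphi]$. For each $t$, the derivative $\langle W_i(Z(t)),Z'(t)\rangle$ is standard normal. Hence $\E\ell_i^2\le\varphi^2$ and $\E\ell_i^4\le3\varphi^4$. Call $i$ \emph{good} if it is $a$-isolated in $\bm y$ and $\ell_j<a/4$ for $|j-i|\le1$, and \emph{bad} otherwise. By Lemma~\ref{gaps}(i),
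\[
\PP(i\text{ is bad})\le C(a\sqrt n)^{1/2}+C\varphi^2/a^2\le C\zeta^{2/5},\qquad i<n .
\]
The $i$th entry of $\bs(Z)-\bm y-f(\bs(Z))$ vanishes for good $i$, and its modulus is always at most $2\ell_i$. By the Cauchy--Schwarz inequality, the first term of $\Phi_\zeta$ has mean square at most $C\varphi^2(n\zeta^{1/5}+1)$, as required.

Next let $\Delta_i:=\|W_i(Z)-W_i(Y)\|$. A good index is $a/2$-isolated in $\bs(Z(t))$ for all $t\in[0,\varphi]$. The derivative of $W_i(Z(t))$ is $\nabla^2\sigma_i(Z(t))Z'(t)$. Therefore
\begin{equation}\label{vectors}
\E\sum_{i\text{ good}}\Delta_i^2\le\varphi^2\,\E\sum_{i\ a/2\text{-isolated}}\|\nabla^2\sigma_i\|^2\le C\varphi^2n/a^2=Cn\zeta^{2/5}.
\end{equation}
The second inequality comes from \eqref{hess}. Indeed, for fixed $j$, the isolated $\sigma_i$ with $i\neq j$ are $a/2$-separated from each other and from $\sigma_j$, so they contribute at most $C/a^2$. The last term of \eqref{hess} contributes at most $4n/a^2$ if $m\le n+1$. Otherwise it contributes at most $2n$ in the mean, by Lemma~\ref{known}(iv).

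Let $\mathcal D$ be the derivative of $f[\cdot]$ at $Z$. It exists almost surely, and $\|\mathcal D\|_{\rm op}\le1$. For good $i$, it fixes $W_i(Z)$ and hence, being a contraction, preserves the orthogonal complement of $W_i(Z)$. Thus
\[
\langle\mathcal DW_i(Y),W_i(Y)\rangle\ge2\langle W_i(Z),W_i(Y)\rangle^2-1\ge1-2\Delta_i^2 .
\]
For bad $i$ the left side is at least $-1$. Gaussian integration by parts in $G$ gives
\[
\E\langle f[Z],P_{\mathcal N(Y)}G\rangle=\sin\varphi\sum_i\E\langle\mathcal DW_i(Y),W_i(Y)\rangle .
\]
Also $\E\|f[Z]\|^2\le\sum_i\E\ell_i^2\le n\varphi^2$. Expanding the square, we find that the second term of $\Phi_\zeta$ has mean square at most
\[
n(\varphi^2-\sin^2\varphi)+4\varphi^2\,\E\Bigl(\#\{i\text{ bad}\}+\sum_{i\text{ good}}\Delta_i^2\Bigr).
\]
By \eqref{vectors}, this is at most $C\zeta^2(\zeta^{2/5}+1/n)$.
\end{proof}

We now turn to the algorithm. Lemmas~\ref{cond}--\ref{refine} are stated in the \emph{reference model}. In this model $s\ge1.3$ is a fixed number, and $\bm y=\bs(Y^*)$ for a Gaussian $Y^*$ independent of $\widetilde A_0,\dots,\widetilde A_{p'}$. The squares of the angles in Steps 2 and 4 sum to $o(1)$. Hence $\gamma=1-o(1)$ and $\tau\le0.8$, and the initial $X$ and $A^\perp$ are independent and Gaussian.

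The \emph{$\bm\alpha$-execution} is Algorithm~\ref{alg} with Step 3 replaced by the single run with a fixed parameter $\bm\alpha$. The actual execution coincides with one of polynomially many $\bm\alpha$-executions. At any moment of an $\bm\alpha$-execution, \emph{the past} consists of $Y^*$ and everything computed so far.

\begin{lemma}\label{cond}
In an $\bm\alpha$-execution, the following hold conditionally on the past.
\begin{enumerate}
\item[\rm(i)] Let $\mathcal B$ be a block of size $k$, and let $\mathcal V$ be the span of the vectors $\bm g$ of its earlier probes. Then $\mathcal BP_{\mathcal V^\perp}$ is distributed as $P_{E^\perp}\mathcal GP_{\mathcal V^\perp}$, where $\mathcal G$ is a Gaussian $N\times k$ matrix. Different blocks are independent.
\item[\rm(ii)] In a probe, $\chi^2$ is a chi-square variable with $k-\dim\mathcal V$ degrees of freedom, and $G$ is Gaussian and independent of $\chi$. With the updated $E$,
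\begin{equation}\label{BG}
B=\chi e+G-P_EG .
\end{equation}
\item[\rm(iii)] A correction step produces $Z=\cos\varphi\,Y+\sin\varphi\,G$ with $G$ Gaussian. W.o.p., either the step fails or $\|Z-X\|\le\varphi n^{1/8}$ after it.
\end{enumerate}
\end{lemma}
\begin{proof}
Assertion (i) holds initially. Suppose that it holds before a probe, and put $E^+:=E+\R e$. Then $\bm g=P_{\mathcal V^\perp}\mathcal G^*e$ is a standard normal vector in $\mathcal V^\perp$, independent of $\mathcal G':=(I-P_{E^+})\mathcal G$. We have $B=\chi e+\mathcal G'\bm g/\chi$. The last term is standard normal on $(E^+)^\perp$ and independent of $\bm g$. Together with \eqref{probe}, this gives (ii). On the orthogonal complement of $\mathcal V+\R\bm g$, the map $\mathcal B$ agrees with $\mathcal G'$. Given $\bm g$, this restriction is independent of $\mathcal G'\bm g$. So (i) holds after the probe.

In \eqref{step}, the coefficients $a_l$ depend only on the past and on $\chi_1,\chi_2$, and their squares sum to $\sin^2\varphi$. This gives the first claim in (iii). If the step does not fail, then \eqref{BG} gives $Z-X=a_1P_{E_1}G_1+a_2P_{E_2}G_2$. The subspaces $E_l$ of the two blocks are determined by the past and have dimension $O(\log n)$, so the second claim follows.
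\end{proof}

Every probed block has size $k\ge n^{3/4}$ and is probed $O(\log n)$ times. Thus $\chi^2=(1+o(1))k$ w.o.p.\ in every probe.

\begin{lemma}\label{approach}
Let $K\ge2$. Step 2 uses at most $CnK^{-1/4}+o(n)$ reserve matrices. It ends with a $\theta_0$-pair $(Z,Y)$, where $1\le\sqrt n\,\theta_0\le K$. With probability at least $1-CK^{-1/4}-o(1)$, it ends with $\|Z-X\|\le n^{-1/4}$.
\end{lemma}
\begin{proof}
The sum of $\xi_j^{-1/4}$ over those $j$ with $\xi_j>K$ is at most $CK^{-1/4}$, which gives the first claim. By Lemma~\ref{cond}(iii), iteration $j$ starts with a $(\xi_j/\sqrt n)$-pair; for $j=0$ this pair is $(Z,Y^*)$. This gives the second claim.

By Lemma~\ref{large} and Markov's inequality, we have $\|Z-\Pi(Z)\|\le\xi_j^{5/8}/2$ at the start of iteration $j$, except with probability $C\xi_j^{-1/4}$. If the previous step did not fail, then w.o.p.\ also $\|Z-X\|\le\xi_jn^{-3/8}\le\xi_j^{5/8}/2$. In that case, w.o.p.,
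\[
a_2^2\le\frac{\xi_j^{5/4}}{2n\xi_j^{-1/4}}=\frac{\varphi^2}2\le\sin^2\varphi,
\]
so this step does not fail either. Summing over $j$ and applying Lemma~\ref{cond}(iii) to the last step completes the proof.
\end{proof}

The next lemma is the core of the analysis. The weights \eqref{weights} turn one weighted inequality into $T+1$ separate ones, much as prices do in the existence proof for market equilibria \cite{Gal}.

\begin{lemma}\label{search}
Let $K\ge2$ and $0<\delta<1$. Put $\Lambda:=1+\sqrt{(K^2+1)/(1-b)}$, and choose $T$ with $b^T\Lambda^2\le\delta^2$. There is an integer $\omega$, depending only on $T$, for which the following holds w.o.p. If Step 2 ends with $\|Z-X\|\le n^{-1/4}$, then Step 3 ends with $\|Y-X\|\le2\delta$.
\end{lemma}
\begin{proof}
\emph{Estimates for one run.} Fix $\bm\alpha$. The numbers $\pi_k$, $t_j$ and $\theta_j$ are deterministic, and the $\pi_k$ are bounded below by a positive constant. The numbers $\vartheta_j:=\sqrt n\,\theta_j$ are bounded above and below by positive constants, and
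\begin{equation}\label{angles}
\vartheta_{j+1}^2=t_j^2\vartheta_j^2+b\alpha_j^2+o(1).
\end{equation}
By Lemma~\ref{cond}(ii) and induction, $(Z_j,Y_j)$ is a $\theta_j$-pair. Hence the following hold w.o.p.\ for every $j$:
\begin{itemize}
\item the conclusions of Lemma~\ref{transport} hold for the transport in (a);
\item the matrix normalized in (b) has norm at least $1/N$, since $\Gamma_j$ is independent of $S_j$ and $e_0,\dots,e_{j-1}$;
\item $|\chi_j-\sqrt q|\le n^{1/8}$ and $\|P_EG_j\|\le n^{1/8}$;
\item all auxiliary matrices have norm at most $2\sqrt N$, and the main block has operator norm at most $N$.
\end{itemize}
For any fixed $\omega$, these properties hold w.o.p.\ at all grid points at once. We assume this, and also that $\|Z_0-X_0\|\le n^{-1/4}$. The rest of the proof is deterministic. We have
\begin{equation}\label{shift}
\|\widetilde S_j-S_j\|=o(1),\qquad\|\widetilde S_j\|\le(1-t_j)\vartheta_j+o(1).
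\end{equation}
By \eqref{BG},
\[
Z_{j+1}-X_{j+1}=\cos\varphi_j\,(Z_j-X_j+S_j)-\alpha_je_j+o(1).
\]
Moreover $Y_{T+1}=Z_T+S_T$, because $t_T=0$. Define $\beta_j=\beta_j(\bm\alpha)$ by $\sum_{i=0}^T\widetilde S_i=\sum_{j=0}^T\beta_je_j$. Since $\cos\varphi_j=1-O(1/n)$, we obtain
\begin{equation}\label{resid}
Y_{T+1}-X_T=\sum_{j<T}(\beta_j-\alpha_j)e_j+\beta_Te_T+o(1).
\end{equation}

\emph{An approximate fixed point.} Compare the runs at two grid points $\bm\alpha$ and $\bm\alpha'$. The $t_j$ and $\varphi_j$ are $O(1)$-Lipschitz in $\bm\alpha$, and $\theta_{j+1}$ is $1$-Lipschitz in each of $\varphi_j$ and $t_j\theta_j$. Apart from sums and products of quantities of norm at most $N^C$, one pass through (a)--(c) uses the following operations:
\begin{itemize}
\item normalization of a vector of norm at least $1/N$, and division by $\sin\theta_j\ge1/N$;
\item inversion of a symmetric operator whose eigenvalues are at least $N^{-8}$;
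\item sine, cosine and the Cayley transform, which are $1$-Lipschitz;
\item multiplication of $N^{12}$ orthogonal matrices.
\end{itemize}
For each operation, the outputs differ by at most $N^C$ times the difference of the inputs. This uses the stated bounds only at the two inputs. Each of the $N^{12}$ factors is computed directly from $Z_j,Y_j,\theta_j$ and $t_j$, so the operations in one pass are nested to a bounded depth. Consequently
\[
|\beta_j(\bm\alpha)-\beta_j(\bm\alpha')|\le N^{\omega-1}\|\bm\alpha-\bm\alpha'\|
\]
for an integer $\omega$ that depends only on $T$. We use this $\omega$ for the grid.

At each grid point, let $\hat\beta_j$ be the point of $[-\Lambda,\Lambda]$ nearest to $\beta_j$. Extend $(\hat\beta_0,\dots,\hat\beta_{T-1})$ multilinearly to each cell of the grid. This gives a continuous map of $[-\Lambda,\Lambda]^T$ into itself, which has a fixed point by Brouwer's theorem. From now on, let $\bm\alpha$ be a vertex of a cell containing that point. Then
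\begin{equation}\label{fixed}
\hat\beta_j=\alpha_j+o(1),\qquad\beta_j^2\ge\alpha_j^2-o(1),\qquad j<T .
\end{equation}

\emph{The energy inequality.} Put $\mu_i:=(1-t_i)/w_i$. These numbers are bounded below by a positive constant, and $\sum_{i\ge j}\mu_i=1/w_j$. Since $\widetilde S_i\in\operatorname{span}\{e_0,\dots,e_i\}$, we have $\beta_j=\sum_{i\ge j}\langle\widetilde S_i,e_j\rangle$. The Cauchy--Schwarz inequality gives $w_j\beta_j^2\le\sum_{i\ge j}\langle\widetilde S_i,e_j\rangle^2/\mu_i$. Summing over $j$ and using \eqref{shift}, we get
\[
\sum_{j=0}^Tw_j\beta_j^2\le\sum_{i=0}^T\frac{\|\widetilde S_i\|^2}{\mu_i}\le\sum_{i=0}^T(1-t_i)w_i\vartheta_i^2+o(1).
\]
For $i<T$, \eqref{angles} gives $t_iw_i\vartheta_i^2=w_{i+1}\vartheta_{i+1}^2-bw_{i+1}\alpha_i^2+o(1)$. The last sum therefore telescopes to $w_0\vartheta_0^2+b\sum_{i<T}w_{i+1}\alpha_i^2+o(1)$. Using $w_T=1$, \eqref{fixed} and \eqref{weights}, we conclude that
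\[
\beta_T^2\le w_0\vartheta_0^2+\sum_{j<T}(bw_{j+1}-w_j)\alpha_j^2+o(1)=\sum_{k=0}^T\pi_kd_k+o(1).
\]
The definition of $\pi_k$ gives $d_k-\min_ld_l\le\delta^2\log(1/\pi_k)/\log(T+1)$, and $\sum_k\pi_k\log(1/\pi_k)\le\log(T+1)$. Thus
\begin{equation}\label{energy}
0\le\beta_T^2\le\min_kd_k+\delta^2+o(1).
\end{equation}

In particular $d_0\ge-1$, that is, $(1-b)\rho_0\le K^2+1$. So $|\alpha_j|\le\Lambda-1$ for all $j$. By \eqref{fixed}, $|\hat\beta_j|<\Lambda$, and hence $\beta_j=\hat\beta_j=\alpha_j+o(1)$ for $j<T$.

Finally, $\min_kd_k\le\delta^2$. Indeed, if $d_1,\dots,d_{T-1}$ are all positive, then $\rho_k\le b\rho_{k-1}$ for $1\le k<T$, and so $d_T=b\rho_{T-1}\le b^T\rho_0\le\delta^2$. Now \eqref{resid} and \eqref{energy} give $\|Y_{T+1}-X_T\|\le\sqrt2\,\delta+o(1)$. The run kept in Step 3 does at least as well.
\end{proof}

\begin{lemma}\label{refine}
Let $\zeta_0$ be sufficiently small in terms of $\varepsilon$, and put $\delta:=\zeta_0^{21/20}$. Then Step 4 uses at most $\varepsilon n/10$ reserve matrices. Suppose that Step 2 also uses at most $\varepsilon n/10$. With probability at least $1-C_\varepsilon\zeta_0^{1/10}-o(1)$, where $C_\varepsilon$ depends only on $\varepsilon$, the following hold.
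\begin{enumerate}
\item[\rm(i)] The number $y_n$ and all the gaps $y_i-y_{i+1}$ are at least $N^{-3}$.
\item[\rm(ii)] If Step 3 ends with $\|Y-X\|\le2\delta$, then Step 4 ends with $x_0=1/s$ and $\|Y-X\|\le2N^{-20}$, and $JJ^T\succeq I$.
\end{enumerate}
\end{lemma}
\begin{proof}
There are $O(\log n)$ iterations, and $\sum_j\kappa_j\le C_\varepsilon\zeta_0^{1/20}+o(1)$. This gives the bound on the number of reserve matrices.

Call $\bm y$ \emph{regular} if (i) holds and $\E_G\Phi_{\zeta_j}(Y,G)\le\kappa_j\zeta_j$ for every angle $\zeta_j/\sqrt n$ used in Step 4. Here $Y$ is any point of $\mathcal M$; by invariance, the choice does not matter. By Lemma~\ref{small} and Markov's inequality, the $j$th condition fails with probability at most $C(\zeta_j^{1/10}+n^{-1/2})$. By Lemmas~\ref{known}(iv) and~\ref{gaps}(ii), assertion (i) fails with probability $O(1/N)$. So $\bm y$ is regular with the stated probability. This event does not depend on $\bm\alpha$. It therefore suffices to prove that, for regular $\bm y$, assertion (ii) holds w.o.p.\ in each $\bm\alpha$-execution.

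We show by induction that, after $j$ iterations,
\begin{equation}\label{invariant}
\|Y-X\|\le(1+2\kappa_j)\zeta_j,\qquad\|P_E(Y-X)\|\le2\kappa_j\zeta_j .
\end{equation}
For $j=0$ this follows from $\delta\le\kappa_0\zeta_0$. Assume \eqref{invariant}. In the next correction step, w.o.p.,
\[
a_1^2+a_2^2\le\bigl(b(1+2\kappa_j)^2+4\kappa_j+o(1)\bigr)\zeta_j^2/n,\qquad\sin^2\varphi=(\sqrt b-o(1))\,\zeta_j^2/n .
\]
The run in Step 3 multiplies the coefficient of $\widetilde A_0$ by $\prod_j\cos\varphi_j=1-O(1/n)$, and all other factors are included in $\gamma$. Since $\tau\le0.8$, the coefficient $a_3$ needed for $j=0$ is $O(1/n)$. As $b<\sqrt b$ and $\zeta_0$ is small, the step does not fail.

Write its result as $Z=\cos\varphi\,Y+\sin\varphi\,G$, and let $X$ and $E$ now denote the updated quantities. The matrix $G$ is Gaussian and independent of $Y$ and $E$. By regularity and Lemmas~\ref{known}(iii), \ref{small} and~\ref{cond}(iii), w.o.p.
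\[
\|\Pi(Z)-X+\sin\varphi\,P_{\mathcal N(Y)}G\|\le\kappa_{j+1}\zeta_{j+1}+2\varphi n^{1/8}.
\]
Also, w.o.p., $\|P_{\mathcal N(Y)}G\|\le\sqrt n+n^{1/8}$ and $\|P_EP_{\mathcal N(Y)}G\|\le n^{1/8}$. Since $\varphi n^{1/8}=o(\kappa_{j+1}\zeta_{j+1})$, this proves \eqref{invariant} for $j+1$. At the end of the loop we obtain $\|Y-X\|\le2N^{-20}$ and $x_0=1/s$.

It remains to bound $J$. Let $\mathcal A\bm x:=\sum_{j=1}^{p'}x_j\widetilde A_j$. We must show that $\|\mathcal A^*W\|\ge\|W\|$ for all $W\in\mathcal N(Y)$. Put $W'':=P_EW$ and $W':=W-W''$. These matrices lie in subspaces determined by the past, of dimensions $O(\log n)$ and at most $n$. Apply Lemma~\ref{cond}(i) to the main block, which has $q-O(\log n)$ unprobed directions. By Lemma~\ref{known}(iii) and (iv), there is $c_\varepsilon>0$ such that w.o.p.
\[
\|\mathcal A^*W\|\ge c_\varepsilon\sqrt n\,\|W'\|\qquad\text{for all }W\in\mathcal N(Y).
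\]
The reserve has at least $\varepsilon n/4-3$ members, so $\lceil\sqrt n\rceil$ of them are still unused. The same bounds applied to these give, w.o.p.,
\[
\|\mathcal A^*W\|\ge\tfrac12n^{1/4}\|W''\|-2\sqrt n\,\|W'\|\qquad\text{for all }W\in\mathcal N(Y).
\]
The two inequalities imply $\|\mathcal A^*W\|\ge\|W\|$ for large $n$.
\end{proof}

The last lemma passes from the reference model to the targets (P) and (I). Its use for (P) is the reason why the normalization discards some of the parameters.

\begin{lemma}\label{change}
Let $G_1$ be a fixed linear combination of $\widetilde A_0,\dots,\widetilde A_{p'}$ whose coefficient vector has norm one, and let $G_2$ be an independent Gaussian matrix. Put $Y^*:=rG_1+\sqrt{1-r^2}\,G_2$, where $r\ge0$ and $r^2\le1-\varepsilon/10$. Let $|\log\lambda|\le k/\sqrt N$, with $k$ fixed. Suppose that an event determined by the $\widetilde A_j$, the auxiliary matrices and $\bm y$ has probability $\eta_0$ in the reference model. Then, for $\bm y=\lambda\bs(Y^*)$, it has probability at most $C_{\varepsilon,k}\,\eta_0^{1/4}$.
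\end{lemma}
\begin{proof}
First let $r=0$. The density of $\lambda Y^*$ with respect to the Gaussian law has second moment $(1-(1-\lambda^2)^2)^{-N/2}$, which is bounded in terms of $k$. By the Cauchy--Schwarz inequality, the event has probability $\eta_1\le C_k\eta_0^{1/2}$.

For general $r$, let $(h_l)$ be an orthonormal basis of the invariant square-integrable functions of a Gaussian matrix, with $h_l$ in the Hermite space of degree $n_l$. The invariant polynomials are freely generated by $\operatorname{tr}(X^TX)^j$, $1\le j\le n$. Hence
\[
\sum_lr^{2n_l}=\prod_{j=1}^n(1-r^{4j})^{-1},
\]
which is bounded in terms of $\varepsilon$. Expand the indicator of the event as $\sum_lf_l\,h_l(Y^*)$, where the $f_l$ depend on the $\widetilde A_j$ and the auxiliary matrices. Then $\sum_l\E f_l^2=\eta_1$. Given these matrices, $Y^*$ has a bounded density with respect to the Gaussian law, and $h_l(Y^*)$ has mean $r^{n_l}h_l(G_1)$ by Mehler's formula. The probability of the event is therefore
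\[
\sum_lr^{n_l}\,\E[f_l\,h_l(G_1)]\le\Bigl(\sum_lr^{2n_l}\Bigr)^{1/2}\eta_1^{1/2}.\qedhere
\]
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $\varepsilon,\eta\in(0,1)$ and $\nu\ge2$. The constants of Algorithm~\ref{alg} can be chosen, depending only on $\varepsilon$ and $\eta$, so that it runs in time polynomial in $m,n,p$ and has the following property. Assume \eqref{model}, let the target be of type {\rm(P)} or {\rm(I)}, and let $n\ge n_0(\varepsilon,\eta,\nu)$. Then, with probability at least $1-\eta$, the Newton iterates $\bm z^k$ for \eqref{square} with $\bm z^0=0$ are well defined and converge quadratically to a solution at which the Jacobian matrix is nonsingular. Moreover,
\[
\|\bs(A(\bm c^0+D\bm z^k))-\bs^*\|\le\Bigl(\frac12\Bigr)^{2^k}\|\bs^*\|,\qquad k=0,1,\dots .
\]
On the other hand, if $p<n$ and the target is of type {\rm(I)}, then almost surely \eqref{isvp} has no solution.
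\end{theorem}
\begin{proof}
Step 3 consists of $(2N^\omega+1)^T$ runs of polynomial cost, and Steps 2 and 4 have $O(\log N)$ iterations. This gives the bound on the running time.

Say that the algorithm \emph{succeeds} if $\|\mathcal A\|_{\rm op}\le N$, Lemma~\ref{refine}(i) holds, and at the end $x_0=1/s$, $\|Y-X\|\le2N^{-20}$ and $JJ^T\succeq I$. Given $\eta_0>0$, choose $K$ large and $\zeta_0$ small in terms of $\varepsilon$ and $\eta_0$. Then choose $\delta$ as in Lemma~\ref{refine}, and $\Lambda,T,\omega$ as in Lemma~\ref{search}. By Lemmas~\ref{approach}--\ref{refine}, the algorithm succeeds in the reference model with probability at least $1-\eta_0$, for every fixed $s\ge1.3$.

For both kinds of target, $\bs^*=s_*\bs(Y^*)$ with $Y^*$ Gaussian. In case (I), Lemma~\ref{change} applies with $r=0$. In case (P) we have $Y^*=A(\bm c^*)/s_*$. Given $Q$, this matrix has the form required in Lemma~\ref{change}, with
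\[
r^2=\frac{1+\|Q^T\bm c^*\|^2}{1+\|\bm c^*\|^2}.
\]
Since $p'/p\le1-\varepsilon/4$, we have $\|Q^T\bm c^*\|^2\le(1-\varepsilon/5)\|\bm c^*\|^2$ with probability $1-o(1)$. As $\|\bm c^*\|\ge1$, this gives $r^2\le1-\varepsilon/10$.

The variables $\sqrt N\log(\|Y^*\|/\sqrt N)$ are bounded in probability. So there is $k=k(\eta)$ such that $|\log(s_*/s)|\le k/\sqrt N$ with probability at least $1-\eta/3$. At most $2k+1$ possible values of $s$ satisfy this inequality, and they all exceed $1.3$. Apply Lemma~\ref{change} to each of these values, with $\lambda=s_*/s$. The probability that the algorithm does not succeed is then at most
\[
\eta/3+o(1)+(2k+1)C_{\varepsilon,k}\,\eta_0^{1/4}.
\]
This is less than $\eta$ for a suitable $\eta_0=\eta_0(\varepsilon,\eta)$.

Suppose now that the algorithm succeeds. After division by $s$, equation \eqref{square} reads
\[
\bm f(\bm z):=\bs\bigl(X+\mathcal AJ^T(JJ^T)^{-1}\bm z\bigr)-\bm y=0,
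\]
and $\|\mathcal AJ^T(JJ^T)^{-1}\|_{\rm op}\le N$. Within distance $N^{-3}/4$ of $Y$, Lemma~\ref{known}(i) gives $\|\nabla^2\sigma_i\|_{\rm op}\le2N^3$. So the derivative of $\bs$ is $N^4$-Lipschitz there. It follows that $\bm f'$ is $N^6$-Lipschitz on the ball $\|\bm z\|\le N^{-7}$, and that
\[
\|\bm f(0)\|\le2N^{-20},\qquad\|\bm f'(0)-I\|_{\rm op}\le2N^{-15}.
\]
In particular $\|\bm f'(\bm z)^{-1}\|_{\rm op}\le2$ on this ball. While the Newton iterates stay in the ball, they satisfy
\[
\|\bm z^{k+1}-\bm z^k\|\le2\|\bm f(\bm z^k)\|,\qquad\|\bm f(\bm z^{k+1})\|\le2N^6\|\bm f(\bm z^k)\|^2 .
\]
By induction they do stay in it, and $2N^6\|\bm f(\bm z^k)\|\le(4N^{-14})^{2^k}$. Hence they converge quadratically to a zero of $\bm f$ at which $\bm f'$ is nonsingular. The residual bound follows because $s\le\|\bs^*\|$.

Finally, let $p<n$. For fixed basis matrices, the attainable targets form a Lipschitz image of $\R^p$, which is a null set in $\R^n$. A target of type (I) is independent of the basis and has a density, so it almost surely lies outside this set.
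\end{proof}

\section{Concluding Remarks}\label{sec4}
At the solution found in Theorem~\ref{main}, the square problem \eqref{square} has distinct positive singular values and a nonsingular Jacobian matrix. These are the hypotheses of \cite[Theorem 3.1]{FSLL}. After finitely many Newton steps one may therefore switch to the cubically convergent Cayley-free two-step algorithm. In case (P) the limit need not be $\bm c^*$, since the solutions of \eqref{isvp} near it form a manifold of dimension $p-n$.

The theorem is a statement about complexity. The grid search in Step 3 is far too expensive for practical use, and we report no numerical tests. The proof relies on the orthogonal invariance of Gaussian matrices, so it does not cover the uniformly distributed entries used in the experiments of \cite{FSLL}. It also needs $b<1$, in both Lemma~\ref{search} and Lemma~\ref{refine}. Whether a polynomial-time algorithm exists for these targets with exactly $p=n$ parameters is not decided here.

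\end{document}
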